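# Instance optimality in symmetric norms at every failure probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Dahmen and DeVore asked how many linear measurements are needed to recover $x\in\mathbb R^N$, in a given norm, to the accuracy of best $k$-term approximation. They studied the $\ell_p$ norms, $1\le p\le2$, when no failure is allowed, and $\ell_2$ when recovery may fail with small probability. We answer the question, up to powers of $\log N$, for every symmetric norm, every $k$ and every failure probability $\delta\in[0,1/10]$. One of two encoders is always nearly optimal: a fixed multiscale matrix, or a conditioned Gaussian matrix. For $\delta=0$ and $p$-convex norms, $1<p<2$, our bounds differ only by a factor of order $\log(ek)$, and this factor cannot be removed. For $\ell_p$, $1<p<2$, the answer is $k(r/k)^{2-2/p}$ with $r=\min\{N,k+\log(1/\delta)\}$. This holds up to one logarithm in general and up to constants when $\delta=0$, which settles the endpoint left open by those authors.

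**Key Words:** Compressed sensing, best $k$-term approximation, instance optimality in probability, symmetric norms, null space property.

**AMS Subject Classification:** 94A12, 41A46, 46B45, 68P30

## 1 Introduction

A compressed sensing scheme records a signal $x\in\mathbb R^N$ through $\Phi x$, where $\Phi$ is an $n\times N$ matrix, and returns $\Delta(\Phi x)$, where $\Delta$ is a possibly nonlinear decoder. Its natural benchmark in a norm $X$ is
$$\sigma_k(x)_X:=\min_{u\in\Sigma_k}\|x-u\|_X,$$
where $\Sigma_k$ consists of the vectors with at most $k$ nonzero entries. Cohen, Dahmen and DeVore [6] call $(\Phi,\Delta)$ *instance optimal* if
$$\|x-\Delta(\Phi x)\|_X\le C_0\,\sigma_k(x)_X\tag{1.1}$$
for all $x$. We fix $C_0\ge4$ and write $n(X,k,0)$ for the least $n\geq1$ that admits such a pair. For $0<\delta\le1/10$, we write $n(X,k,\delta)$ for the least $n\ge1$ that admits a random, jointly measurable pair satisfying (1.1) with probability at least $1-\delta$ for each fixed $x$. Our subject is the following problem.

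**How does $n(X,k,\delta)$ depend on the norm, the sparsity and the failure probability?**

It is proved in [6] that $O(k\log(eN/k))$ measurements suffice in $\ell_1$. In $\ell_2$, the same number suffices with high probability, while $N/C_0^2$ are needed for $\delta=0$. For $1<p<2$ and $\delta=0$, Theorems 7.2 and 7.3 of [6] give the upper bound $O(k(N/k)^{2-2/p}\log(eN/k))$ and lower bounds with each exponent smaller than $2-2/p$. Remark 7.4 there leaves the endpoint open.

The cases $\ell_1$ and $\ell_2$ have since been studied closely. The logarithm is necessary even for constant $\delta$ [8, 20]. Gilbert, Ngo, Porat, Rudra and Strauss [11] showed that $\ell_2$ also requires order $\min\{N,\log(1/\delta)\}$ measurements. See [16] for related results on heavy hitters and [4] for other signal models.

Backurs, Indyk, Price, Razenshteyn and Woodruff [2] posed the problem for general norms and failure probabilities. They gave a partial answer, at constant failure probability, for norms that admit short linear sketches. Widths of symmetric and unconditional sets are studied in [1, 14, 18]. To our knowledge, nearly matching bounds were not available for general symmetric norms, nor for $\ell_p$, $1<p<2$, over the whole range of $\delta$.

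A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$, Orlicz, Lorentz and Ky Fan norms. For such a norm and $1\le j\le N$, put
$$\varphi(j):=\|e_1+\dots+e_j\|_X,\qquad b_j:=\max\{\|u\|_X:\ u\in\Sigma_j,\ \|u\|_2=1\}.$$
Let $\Lambda:=\log(eN)$, $H:=\log(1/\delta)\in(0,\infty]$ and $H_L:=\min\{H,L\}$. For $1\le k\le N$ define
$$m:=N\,\frac{b_k^2}{b_N^2},\qquad G:=\max_{k\le L\le N}\ L\min\Big\{1,\frac{\varphi(k)^2+H_Lb_k^2}{\varphi(L)^2}\Big\}.\tag{1.2}$$
Our main result, Theorem 6.4, states that for every symmetric norm, every $k$ and every $\delta\in[0,1/10]$,
$$\frac{c}{C_0^2\Lambda^2}\min\{m,G\}\ \le\ n(X,k,\delta)\ \le\ C\Lambda^3\min\{m,G\}.\tag{1.3}$$
Here and below, $c$ and $C$ are positive absolute constants unless stated otherwise.

We collect standard facts in §2. In §3 we prove a lower bound for $\delta=0$ and give a convex decoder valid in every symmetric norm.

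In §4 we treat $\delta=0$, where $\min\{m,G\}=m$. We prove
$$\frac{m}{(1+C_0)^2}\le n(X,k,0)\le Cm\log(ek)\log(eN/k).$$
The last logarithm can be replaced by $p/(p-1)$ if $X$ is $p$-convex, $1<p\le2$. We show that the factor $\log(ek)$ cannot be removed. The encoder imposes Kashin-type inequalities on dyadic blocks of many lengths. Constraints on blocks were used in [13] to build almost Euclidean subspaces, and our analysis borrows the Calderón–Zygmund stopping time from the proof of Gehring's lemma [10].

In §5 we show that $C\Lambda^3G$ measurements suffice when $\delta>0$. In §6 we show that no scheme does substantially better than both constructions. The key step is to move part of a sparse vector into a random tail, without changing the measurements and at a small cost in relative entropy. Finally, §7 gives sharper bounds for $\ell_p$.

We do not claim that the powers of $\Lambda$ in (1.3) are optimal. For $\ell_1$ and $\ell_2$, the results quoted above have better logarithms. Our matrices are not explicit, and the decoder of §5 uses a combinatorial search.

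## 2 Symmetric norms and sections of $\ell_p$ balls

From now on $X$ is symmetric. We normalize it by $\varphi(1)=1$, so that $\|x\|_\infty\le\|x\|_X\le\|x\|_1$. The vector $x_T$ equals $x$ on $T$ and zero elsewhere. With $x^*$ the nonincreasing rearrangement of $|x|$, continued by zeros, set
$$\|x\|_{L,p}:=\Big(\sum_{i\le L}(x_i^*)^p\Big)^{1/p}.$$

The norm $X$ is *$p$-convex* if $z\mapsto\||z|^{1/p}\|_X^p$ is a norm. Every symmetric norm is $1$-convex, and $p$-convexity implies $q$-convexity for $1\le q\le p$, see [17, §1.d]. Ky Fan's dominance principle [3, Ch. IV], applied to this auxiliary norm, gives for $p$-convex $X$
$$\|x\|_{L,p}\le\|y\|_{L,p}\ \text{ for all }L\quad\Longrightarrow\quad\|x\|_X\le\|y\|_X.\tag{2.1}$$

In particular, $\varphi(j)$ is nondecreasing and $\varphi(j)/j$ is nonincreasing, so that
$$\varphi(j)\le(1+j/L)\varphi(L).\tag{2.2}$$
Clearly $\varphi(j)/\sqrt j\le b_j\le\varphi(j)$. By duality, $b_j$ is the maximum of $\|f\|_{j,2}$ over the dual unit ball. Hence $b_j^2/j$ is nonincreasing and $k\le m\le N$.

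We use the following classical theorem. Let $1\le p\le2$ and $p':=p/(p-1)$. For $1\le r<d$, there is a subspace of $\mathbb R^d$ of codimension at most $r$ on which
$$\|\eta\|_2^2\le C\min\{p',\log(ed/r)\}\,\frac{d^{2-2/p}}{r}\,\|\eta\|_p^2.\tag{2.3}$$
The logarithmic bound is the Kashin–Garnaev–Gluskin theorem [15, 9] followed by Hölder's inequality. The other bound goes back to [12]. With the constant $p'$, it follows from the low $M^*$ estimate [19] and $\mathbb E\|g\|_{p'}\le\sqrt{p'}\,d^{1/p'}$ for a standard Gaussian vector $g$.

**Lemma 2.1** *Let $d\ge1$, $1\le p\le 2$ and $0<\mu\le1$. There is a subspace of $\mathbb R^d$ of codimension at most $C\mu d\min\{p',\log(e/\mu)\}$ on which*
$$\frac\mu d\sum_i\eta_i^2\le\Big(\frac1d\sum_i|\eta_i|^p\Big)^{2/p}.\tag{2.4}$$

**Proof:** If $\mu d\le1$, then (2.4) holds on all of $\mathbb R^d$, because $\|\eta\|_2\le\|\eta\|_1$. Otherwise take $r=\lceil C\mu d\min\{p',\log(e/\mu)\}\rceil$ in (2.3), or take the zero subspace if $r\ge d$. $\square$

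## 3 The null space and a convex decoder

Our lower bound for $\delta=0$ extends the trace argument of [6, Theorem 5.1]. Similar comparisons with the Euclidean norm appear in [1, Lemma 3.1] and [18].

**Lemma 3.1** *Suppose that (1.1) holds for all $x$, and let $Q$ be the orthogonal projection onto the row space of $\Phi$. Then*
$$\|u\|_X\le(1+C_0)\|Qu\|_X,\qquad u\in\Sigma_k,\tag{3.1}$$
*and $n\ge m/(1+C_0)^2$.*

**Proof:** We have $\Delta(0)=0$ and $\Phi(u-Qu)=0$. Therefore
$$\|u-Qu\|_X\le C_0\sigma_k(u-Qu)_X\le C_0\|Qu\|_X,$$
which gives (3.1). Now let $u$ be a uniformly random signed permutation of a unit vector attaining $b_k$. Then $\mathbb E\|Qu\|_2^2=\operatorname{tr}Q/N\le n/N$. Hence $b_k\le(1+C_0)b_N\sqrt{n/N}$. $\square$

In the other direction, a null space property yields a decoder by [6, Theorem 3.2]. For symmetric norms, the decoder can be taken to be a convex program.

**Lemma 3.2** *Suppose that*
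$$\|\eta_T\|_X\le\tfrac18\|\eta\|_X\quad\text{whenever }\Phi\eta=0\text{ and }\#T\le2k.\tag{3.2}$$
*Put $a:=\varphi(k)/k$. Let $\Delta(y):=u+v$, where $(u,v)$ minimizes $a\|u\|_1+2\|v\|_X$ subject to $\Phi(u+v)=y$. Then (1.1) holds for all $x$ with constant $4$.*

**Proof:** Comparison with the vector $k^{-1}\|z\|_1(e_1+\dots+e_k)$ in (2.1) gives
$$a\|z\|_1\le\|z\|_X\quad(z\in\Sigma_k),\qquad\sigma_k(z)_X\le a\|z\|_1\quad(z\in\mathbb R^N).$$
Let $T$ index the $k$ largest entries of $|x|$. Put $\sigma:=\sigma_k(x)_X$ and $\eta:=u+v-x$. The pair $(x_T,x_{T^c})$ is feasible and $x-u=v-\eta$, so
$$a\|u_{T^c}\|_1+2\|v\|_X\le a\|(v-\eta)_T\|_1+2\sigma\le\|v\|_X+\tfrac18\|\eta\|_X+2\sigma.$$
From $\eta=(u-x)_T+u_{T^c}+v-x_{T^c}$ we obtain
$$\sigma_{2k}(\eta)_X\le a\|u_{T^c}\|_1+\|v\|_X+\sigma\le\tfrac18\|\eta\|_X+3\sigma.$$
By (3.2), the left side is at least $\frac78\|\eta\|_X$. Thus $\|\eta\|_X\le4\sigma$. $\square$

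## 4 The case $\delta=0$

We extend vectors by zeros to length $N'$, the power of two with $N\le N'<2N$. A dyadic interval is a set $\{i2^j+1,\dots,(i+1)2^j\}\subset\{1,\dots,N'\}$. The next lemma turns information on these fixed sets into information on the largest entries of a vector, wherever they lie.

**Lemma 4.1** *Let $K\le L\le N'$ be powers of two. Suppose that the restriction of $\eta$ to each dyadic interval of length $d\in[L/K,L]$ satisfies (2.4). Then*
$$\mu\|\eta\|_{K,2}^2\le8L^{1-2/p}\|\eta\|_{L,p}^2.$$

**Proof:** Put $\alpha:=L^{-1/p}\|\eta\|_{L,p}$. On any set with at least $L$ elements, the average of $|\eta|^p$ is at most $\alpha^p$. Call a dyadic interval with length in $[L/K,L]$ *heavy* if its average exceeds $\alpha^p$.

A maximal heavy interval has length at most $L/2$ and its parent is not heavy, so its average is at most $2\alpha^p$. The maximal heavy intervals are disjoint. Their union, if nonempty, has average greater than $\alpha^p$, and so has fewer than $L$ elements.

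Let $T$ index the $K$ largest entries of $|\eta|$. Each index of $T$ outside this union lies in an interval of length $L/K$ that is not heavy. Thus $T$ is covered by admissible intervals $I$ of total length at most $2L$, each with average at most $2\alpha^p$. On each of them, (2.4) gives $\mu\|\eta_I\|_2^2\le4\alpha^2\#I$. Summation finishes the proof. $\square$

We now divide the measurements among the scales according to a vector that attains $b_N$.

**Theorem 4.2** *Let $X$ be symmetric and $p$-convex, $1\le p\le2$. Then*
$$\frac m{(1+C_0)^2}\le n(X,k,0)\le Cm\log(ek)\min\{p',\log(eN/k)\}.$$
*The case $p=1$ covers every symmetric norm. The upper bound is achieved with the decoder of Lemma 3.2.*

**Proof:** The lower bound is Lemma 3.1. For the upper bound we may assume $p\le3/2$, at the cost of a factor $3/2$. Put $\mu:=2^{15}m/N$. If $\mu>1$, the identity matrix suffices, so assume $\mu\le1$.

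Let $K$ be the power of two with $2k\le K<4k$. Then $K<N$ and $b_K\le2b_k\le b_N/2$. Choose $y=y^*$ with $\|y\|_2=1$ and $\|y\|_X=b_N$, and put $w_i:=\min\{y_i,y_K\}$. Since $y-w\in\Sigma_K$, we have $\|w\|_X\ge b_N-b_K\ge b_N/2$.

For each power of two $L\in[K,N']$, set
$$\theta_L:=L^{1-2/p}\|w\|_{L,p}^2\in(0,1].$$
Monotonicity of the averages of $w_i^p$ and Hardy's inequality with exponent $2/p$ give
$$\sum_L\theta_L\le2\sum_{l\ge1}\Big(\frac1l\sum_{i\le l}w_i^p\Big)^{2/p}\le2\Big(\frac2{2-p}\Big)^{2/p}\le32.$$

For each such $L$ and each dyadic interval with length in $[L/K,L]$, impose the linear constraints of Lemma 2.1 with parameter $\mu\theta_L$. These constraints are the rows of $\Phi$. Their number is at most
$$C\mu N'(1+\log_2K)\sum_L\theta_L\min\Big\{p',\log\frac e{\mu\theta_L}\Big\}.$$
The sum is at most $32p'$. If $J\le2N/k$ is the number of its terms, the inequality $\theta\log(1/\theta)\le\theta\log J+1/J$ also bounds it by $32\log(eJ/\mu)+1$. This is at most $C\log(eN/k)$, because $\mu\ge k/N$. The number of rows is therefore as claimed.

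It remains to check (3.2). Let $\Phi\eta=0$. Lemma 4.1 gives
$$\|\eta\|_{L,p}\ge\sqrt{\mu/8}\,\|\eta\|_{K,2}\|w\|_{L,p}$$
for powers of two $L\in[K,N']$. The same bound holds for $L<K$, since $w$ is constant on its first $K$ coordinates. For all other $L$, rounding down to a power of two loses at most a factor $2$. By (2.1),
$$\|\eta\|_X\ge\sqrt{\mu/32}\,\|\eta\|_{K,2}\,b_N/2.$$
For $\#T\le2k$ we conclude that
$$\|\eta_T\|_X\le2b_k\|\eta\|_{K,2}\le\Big(\frac{512\,m}{\mu N}\Big)^{1/2}\|\eta\|_X=\tfrac18\|\eta\|_X.\qquad\square$$

The factor $\log(ek)$ cannot be removed. For some norms, vectors of different sparsities need entries of different sizes in the projection $Q$, and these costs add up.

**Theorem 4.3** *Let $1\le p<2$, $0<\lambda\le1$, $R:=\lceil k\lambda^{-p/(2-p)}\rceil$ and $N\ge R/\lambda^2$. The symmetric $p$-convex norm*
$$\|x\|_X:=\max\{\|x\|_2,\lambda^{-1/2}|x|_R\},\qquad|x|_R:=R^{1/2-1/p}\|x\|_{R,p},$$
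*has $m=\lambda N$ and satisfies $n(X,k,0)\ge c\min\{N,m\log(ek)\}$, with $c=c(p,C_0)$.*

**Proof:** Hölder's inequality shows that $\|u\|_X=\|u\|_2$ on $\Sigma_k$ and that $b_N=\lambda^{-1/2}$. Hence $m=\lambda N$.

Let $Q$ be as in Lemma 3.1. For $j\le k$ put $\tau_j:=\sqrt{\lambda j/R}$ and
$$I_j:=\frac1m\sum_{Q_{il}\ne0}Q_{il}^2\min\Big\{\frac{\tau_j}{|Q_{il}|},\frac{|Q_{il}|}{\tau_j}\Big\}^{2-p}.$$
Write $Q=Q'+Q''$, where $Q'$ keeps the entries of modulus greater than $\tau_j$. Let $u$ have independent random signs on a uniformly random set of $j$ coordinates, and zeros elsewhere. Averaging first over the signs and using $p\le 2$, we find
$$\mathbb E|Q'u|_R^p\le R^{p/2-1}\frac jN\sum_{i,l}|Q'_{il}|^p\le(\lambda j)^{p/2}I_j.$$
We also have $|x|_R\le R^{1/4}\|x\|_4$ and $\sum_lQ_{il}^2=Q_{ii}\le1$. Therefore
$$\mathbb E|Q''u|_R^4\le R\Big(\frac jN\sum_{i,l}(Q''_{il})^4+\frac{3j^2n}{N^2}\Big)\le(\lambda j)^2(I_j+3n/N).$$
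Since $\mathbb E\|Qu\|_2^2\le jn/N$, inequality (3.1) yields
$$(1+C_0)^{-1}\le(n/N)^{1/2}+I_j^{1/p}+(I_j+3n/N)^{1/4}.$$
So either $n\ge cN$, or $I_j\ge c$ for every $j\le k$. In the second case, sum over the powers of two $j\le k$. Each entry of $Q$ contributes a two-sided geometric series, so the sum is at most $C(p)\,m^{-1}\sum Q_{il}^2\le C(p)\,n/m$. This gives $n\ge cm\log(ek)$. $\square$

## 5 The case $\delta>0$: upper bounds

We need failure probabilities that may be far smaller than $e^{-n}$. For this reason we condition a Gaussian matrix on an event of restricted isometry type.

**Lemma 5.1** *Let $s\geq 1$ be an integer and $n_0\ge C_1s\Lambda$, with $C_1$ a large absolute constant. There is a random $n_0\times N$ matrix $\Phi$ such that $B:=\Phi^t\Phi-I$ has the following properties.*

*(i) Every realization satisfies $|\langle v,Bv\rangle|\le\frac12\|v\|_2^2$ for $v\in\Sigma_{2s}$.*

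*(ii) For each integer $L\ge s$ and each fixed $z\in\Sigma_{2L}$, with probability at least $1-\delta/(3N)$,*
$$\|Bz\|_{j,2}\le C\sqrt{\Lambda(H_L+j)/n_0}\,\|z\|_2,\qquad1\le j\le2s.\tag{5.1}$$

**Proof:** Start with independent $N(0,1/n_0)$ entries. For unit vectors $v,z$, write $z=\langle z,v\rangle v+z^\perp$. Then
$$\langle v,Bz\rangle=\langle z,v\rangle(\|\Phi v\|_2^2-1)+\langle\Phi v,\Phi z^\perp\rangle.$$
If $\|\Phi v\|_2\le2$, the first term has modulus at most $3|\|\Phi v\|_2-1|$. Given such a $\Phi v$, the second term is a centered Gaussian of variance at most $4/n_0$. Gaussian concentration therefore gives, for all $\tau>0$,
$$\mathbb P\big(\|\Phi v\|_2\le2,\ |\langle v,Bz\rangle|>\tau/\sqrt{n_0}\big)\le4e^{-c\tau^2}.\tag{5.2}$$

Let $P_j$ be a union of $1/4$-nets of the unit spheres of the coordinate subspaces of dimension $\min\{j,N\}$, with $\#P_j\le(9N)^j\le e^{3j\Lambda}$. The supremum of a linear or bilinear form over sparse unit vectors is at most twice its maximum modulus over these nets.

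With probability at least $3/4$, we have $\|\Phi v\|_2\le2$ for all $v\in P_{2s}$. Sum (5.2), with $\tau=C\sqrt{L\Lambda}$, over $v\in P_{2s}$, $z\in P_{2L}$ and $L\ge s$. This shows that the event
$$E:=\big\{\|Bz\|_{2s,2}\le C\sqrt{L\Lambda/n_0}\,\|z\|_2\ \text{ for all }L\ge s,\ z\in\Sigma_{2L}\big\}$$
has probability at least $1/2$. We condition on $E$.

Taking $L=s$ gives (i), and hence $\|\Phi v\|_2\le2$ for all unit $v\in\Sigma_{2s}$. If $H\ge L$, then (ii) follows from the definition of $E$. If $H<L$, note that conditioning at most doubles the probability in (5.2). Take $\tau=C\sqrt{H+j\Lambda}$ and sum over $v\in P_j$ and $j\le2s$. $\square$

The decoder first estimates the $s$ largest entries of $x$, where $s$ may be much larger than $k$. It then corrects this estimate with independent measurements. The first step is related to the Dantzig selector [5], and the second to debiasing in regression [21].

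**Theorem 5.2** *For an integer $s\ge2k$, put*
$$\Theta_s:=\sum_{L\in\{s,2s,4s,\dots\},\ L<N}\big(\varphi(k)+b_k\sqrt{H_L}\big)\frac{\sqrt L}{\varphi(L)}.$$
*Then $n(X,k,\delta)\le C\Lambda(s+\Theta_s^2)$. In particular, $n(X,k,\delta)\le C\Lambda^3G$.*

**Proof:** We may assume $s<N$. Take two independent matrices $\Phi_1,\Phi_2$ from Lemma 5.1, with $n_0:=\lceil C_2\Lambda(s+\Theta_s^2)\rceil$ and $C_2$ large. Write $B_i:=\Phi_i^t\Phi_i-I$. From the data $y_i=\Phi_ix$, compute
$$x^1\in\operatorname*{Argmin}_{u\in\Sigma_s}\|\Phi_1^t(y_1-\Phi_1u)\|_{2s,2},\qquad x^2:=x^1+\Phi_2^t(y_2-\Phi_2x^1).$$
The output is $x^2_S$, where $S$ indexes the $k$ largest entries of $|x^2|$.

Put $\sigma:=\sigma_k(x)_X$. Write $x=x^0+z$, where $x^0$ keeps the $s$ largest entries. Split $z=\sum_Lz_L$, where $L$ runs over the same values as in $\Theta_s$ and $z_L$ keeps the entries of ranks $L+1,\dots,2L$. Since $\sigma\ge x_L^*\varphi(L-k)\ge x_L^*\varphi(L)/2$, we have
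$$\|z_L\|_2\le2\sigma\sqrt L/\varphi(L).\tag{5.3}$$
The vector $h:=x^0-x^1\in\Sigma_{2s}$ is independent of $\Phi_2$. So, with probability at least $1-\delta$, (5.1) holds for all the vectors $B_1z_L$ and $B_2z_L$, and for $B_2h$ with $L=s$. We work on this event.

By Lemma 5.1(i) and the minimality of $x^1$,
$$\|h\|_2\le2\|\Phi_1^t\Phi_1h\|_{2s,2}\le4\|\Phi_1^t\Phi_1z\|_{2s,2}\le C\sum_L\big(1+\sqrt{H_L/s}\big)\|z_L\|_2.$$
The error $e:=x^2-x$ equals $B_2(h+z)$. For $j\le k$ and $L\ge s$ we have
$$\sqrt{H_s+j}\,\big(1+\sqrt{H_L/s}\big)\le3\sqrt{H_L+j}.$$
Using (5.3) and taking $C_2$ large, we obtain for $j\le k$
$$\|e\|_{j,2}\le C\sqrt{\frac\Lambda{n_0}}\sum_L\sqrt{H_L+j}\,\|z_L\|_2\le\frac\sigma6\Big(\frac1{b_k}+\frac{\sqrt j}{\varphi(k)}\Big).\tag{5.4}$$

Let $\#V\le k$. Suppose that $j$ entries of $e_V$ exceed $\sigma/(3\varphi(k))$ in modulus, and let $\nu$ be their Euclidean norm. Then (5.4) gives $\nu\le\sigma/(6b_k)+\nu/2$, so these entries have $X$-norm at most $\sigma/3$. The remaining entries also have $X$-norm at most $\sigma/3$. Thus $\|e_V\|_X\le2\sigma/3$.

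Let $T$ index the $k$ largest entries of $|x|$. The choice of $S$ gives $\|x^2_{T\setminus S}\|_X\le\|x^2_{S\setminus T}\|_X$, and hence $\|x_{T\setminus S}\|_X\le\sigma+4\sigma/3$. Therefore
$$\|x-x^2_S\|_X\le\|x_{T^c}\|_X+\|x_{T\setminus S}\|_X+\|e_S\|_X\le4\sigma.$$

For the last assertion take $s=\lceil2G\rceil$, noting that $G\ge k$. For $L\ge s>G$, the minimum in (1.2) must be attained by its second term. Each term of $\Theta_s$ is then at most $\sqrt{2G}$, so $\Theta_s^2\le C\Lambda^2G$. $\square$

## 6 The case $\delta>0$: lower bounds

In this section we fix a random pair with $n$ rows and failure probability $\delta\in(0,1/10]$, and put
$$A:=65(1+C_0)\sqrt\Lambda.$$
By Fubini's theorem, a random input independent of the pair also violates (1.1) with probability at most $\delta$. We use the bound $\mathbb E\|g\|_\infty\le\sqrt{2\Lambda}$ for a standard Gaussian vector of dimension at most $N$.

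The first lemma is a standard testing argument of Assouad type. Gaussian tails are used in a similar way in [20].

**Lemma 6.1** *For $k\le L\le N$, we have $n\ge L\varphi(k)^2/(25A^2\varphi(L)^2)$.*

**Proof:** Suppose not, and work in the first $L$ coordinates. Let
$$x:=u+\frac g{\varphi(L)},\qquad u:=\frac A{\varphi(k)}\sum_{i\in T}\varepsilon_ie_i,$$
where $T$ is a uniformly random $k$-set, the $\varepsilon_i$ are random signs and $g$ is standard Gaussian, all independent. Fix a realization of the pair that fails on $x$ with probability at most $1/10$. Let $Q$ be the orthogonal projection of $\mathbb R^L$ onto the row space of the first $L$ columns of $\Phi$.

Given $T$ and the other signs, the laws of $\Phi x$ for $\varepsilon_i=\pm1$ are at total variation distance at most $A\sqrt{Q_{ii}}\,\varphi(L)/\varphi(k)$. Since $\operatorname{tr}Q\le n$, the average of this bound over $i\le L$ is at most $1/5$.

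Hence the number of $i\in T$ with $\varepsilon_i\Delta(\Phi x)_i\le0$ has mean at least $2k/5$. It is therefore at least $k/5$ with probability at least $1/4$. On that event $\|\Delta(\Phi x)-u\|_X\ge A/5$.

If (1.1) holds as well, then $(1+C_0)\|g\|_X/\varphi(L)\ge A/5$. Since $\|g\|_X\le\varphi(L)\|g\|_\infty$, this has probability at most $5\sqrt2/65<1/8$. The failure probability thus exceeds $1/8$, a contradiction. $\square$

To capture the dependence on $\delta$, we need to make all diagonal entries of $Q$ small. The next lemma is a form of the reweighting lemma of Cohen, Lee, Musco, Musco, Peng and Sidford [7]. We include a proof.

**Lemma 6.2** *Let $\Phi$ be an $n\times N$ matrix and $\beta>0$. There are a diagonal matrix $W$ with diagonal entries in $[0,1]$, at most $n/\beta$ of them different from $1$, and a symmetric matrix $0\preceq Q\preceq I$, such that $\Phi WQ=\Phi W$ and $Q_{ii}\le\beta$ for all $i$.*

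**Proof:** For $\epsilon>0$, maximize
$$\beta\sum_i\log W_{ii}^2-\log\det(\epsilon I+\Phi W^2\Phi^t)$$
over $W_{ii}\in(0,1]$. A maximum exists, since the function tends to $-\infty$ when any $W_{ii}\to0$. Its derivative with respect to $\log W_{ii}^2$ is $\beta-Q_{ii}$, where
$$Q:=W\Phi^t(\epsilon I+\Phi W^2\Phi^t)^{-1}\Phi W.$$
At the maximum, $Q_{ii}\le\beta$, with equality whenever $W_{ii}<1$. Since $\operatorname{tr}Q\le n$, there are at most $n/\beta$ such indices. The singular value decomposition of $\Phi W$ gives $0\preceq Q\preceq I$ and $\|\Phi W(I-Q)\|\le\sqrt\epsilon/2$. Let $\epsilon\to0$ along a sequence on which $W$ and $Q$ converge. $\square$

**Lemma 6.3** *If $H>14$ and $k\le L\le N$, then*
$$n\ge\min\Big\{\frac L{160},\ \frac m{72A^2},\ \frac{H_LLb_k^2}{4400A^2\Lambda\varphi(L)^2}\Big\}.\tag{6.1}$$

**Proof:** Suppose that $n$ is smaller than all three numbers. We construct random inputs $x,x',x^\circ$. The laws of $x$ and $x^\circ$ will not depend on $\Phi$. The inputs $x$ and $x'$ will have the same measurements, and $x'$ will have small relative entropy with respect to $x^\circ$.

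*Step 1: the inputs $x$ and $x^\circ$.* Put $\rho:=L/N$ and $\alpha_t:=2^{-t}/\varphi(L)$ for $t\ge1$. Choose the following objects independently:

- a uniformly random signed permutation $u$ of a $k$-sparse vector with $X$-norm $A$ and Euclidean norm $A/b_k$;
- sets $S_1,S_2,\dots$, each containing every index independently with probability $\rho$;
- standard Gaussian vectors $g',g_0,g_1,\dots$;
- a set $U^\circ$ with law $\pi(U):=(1+1/N)^{-N}N^{-\#U}$.

Define
$$z:=\frac{g_0}N+\sum_{t\ge1}\alpha_t(g_t)_{S_t},\qquad x:=u+z,\qquad x^\circ:=u+z+g'_{U^\circ}.$$
By (2.2), $\mathbb E\varphi(\#S_t)\le2\varphi(L)$, and so $\mathbb E\|z\|_X\le1+2\sqrt{2\Lambda}\le4\sqrt\Lambda$.

By Markov's inequality, we can fix a realization $(\Phi,\Delta)$ such that the set $F$ of inputs violating (1.1) satisfies
$$\mathbb P(x\in F)\le0.3,\qquad\mathbb P(x^\circ\in F)\le2\delta.\tag{6.2}$$
Apply Lemma 6.2 with $\beta:=10n/N\le\rho/16$. The set $J:=\{i:W_{ii}=1\}$ has at least $0.9N$ elements. Since $(Q^2)_{ii}\le\beta$, every random vector $\xi$ with centered, uncorrelated coordinates satisfies
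$$\mathbb E\|Q\xi\|_2^2\le\beta\,\mathbb E\|\xi\|_2^2.\tag{6.3}$$

*Step 2: the input $x'$.* We iterate a random sparsification in the spirit of Maurey's empirical method. Put $q_0:=2Qu_J$. Given $q=q_{t-1}$, define $a_t$ and $v_t$ coordinatewise.

- If $|q_i|\le\rho\alpha_t$, set $a_{t,i}:=\rho^{-1}q_i\mathbf 1_{S_t}(i)$ and $v_{t,i}:=0$.
- Otherwise set $a_{t,i}:=0$. Obtain $v_{t,i}$ by rounding $q_i$ to one of the two adjacent points of $\alpha_t\mathbb Z$, with mean $q_i$, using fresh independent randomness.

Then put $q_t:=Q(q_{t-1}-a_t-v_t)$.

Given $q$, the coordinates of $q-a_t-v_t$ are independent and centered. Their variances are at most $q_i^2/\rho$. In the second case this follows because the rounding variance is at most $\alpha_t|q_i|$. By (6.3),
$$\mathbb E\|q_t\|_2^2\le16^{-t}\cdot4\beta A^2/b_k^2,\qquad t\ge0.\tag{6.4}$$
Our assumptions on $n$ now give
$$b_N\sum_{t\ge0}\mathbb E\|q_t\|_2\le\frac83A\sqrt{\frac{10n}m}\le1,\tag{6.5}$$
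$$\kappa:=\sum_{t\ge1}\frac{\mathbb E\|q_{t-1}\|_2^2}{\rho\alpha_t^2}\le\frac{220A^2n\varphi(L)^2}{Lb_k^2}\le\frac{H_L}{20\Lambda}\le L.\tag{6.6}$$

A rounded coordinate is nonzero with probability at most $|q_i|/\alpha_t\le q_i^2/(\rho\alpha_t^2)$. Together with the variance bounds, this yields
$$\sum_t\mathbb E\,\#\operatorname{supp}v_t\le\kappa,\qquad\sum_t\alpha_t^{-2}\,\mathbb E\big(\|a_t\|_2^2+\|v_t\|_2^2\big)\le2\kappa.\tag{6.7}$$
Moreover $|a_t|\le\alpha_t\mathbf 1_{S_t}$ and $|v_t|\le|q_{t-1}|+\alpha_t\mathbf 1_{\operatorname{supp}v_t}$. From (2.2) and (6.5)–(6.7) we get
$$\sum_t\mathbb E\|a_t\|_X\le2,\qquad\sum_t\mathbb E\|v_t\|_X\le3.$$
So $a:=\sum a_t$ and $v:=\sum v_t$ converge almost surely, and $w:=W(a+v)$ satisfies $\mathbb E\|w\|_X\le5$.

We have $\Phi Wq_{t-1}=\Phi W(a_t+v_t+q_t)$, and $q_t\to0$ almost surely. It follows that $\Phi w=\Phi Wq_0=2\Phi u_J$. Set
$$u':=u-2u_J,\qquad x':=u'+w+z.$$
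Then $\Phi x'=\Phi x$. Also $u'$ has the same law as $u$, since it arises by changing signs on the fixed set $J$.

*Step 3: the pair often fails on $x'$.* If neither $x$ nor $x'$ belongs to $F$, then $\|x-x'\|_X\le C_0(\|z\|_X+\|z+w\|_X)$. Since $x-x'=2u_J-w$, this implies
$$2\|u_J\|_X\le(1+C_0)(2\|z\|_X+\|w\|_X).\tag{6.8}$$
The right side has mean at most $13(1+C_0)\sqrt\Lambda=A/5$. It is therefore less than $A$ with probability at least $4/5$.

Each entry of the permuted vector lands in $J$ with probability at least $0.9$. Jensen's inequality gives $\mathbb E\|u_J\|_X\ge0.9A$. As $\|u_J\|_X\le A$, the left side of (6.8) is at least $A$ with probability at least $4/5$. Thus (6.8) fails with probability at least $0.6$, and (6.2) gives
$$\mathbb P(x'\in F)\ge0.3.\tag{6.9}$$

*Step 4: relative entropy.* Let $\mathcal D$ be the relative entropy of the law of $x'$ with respect to that of $x^\circ$. Put $U:=\bigcup_t\operatorname{supp}v_t$ and $S:=(S_t)_t$. We bound $\mathcal D$ by comparing $(u',S,U,x')$ with $(u,S,U^\circ,x^\circ)$ through the chain rule.

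The first two components have the same joint law. The third contributes at most
$$\mathbb E\log(1/\pi(U))\le1+\kappa\log N.$$

For the fourth, convexity allows us to condition also on all the roundings. Then $x'$ is Gaussian with mean $u'+w$ and independent coordinates of variances
$$s_i^2:=N^{-2}+\sum_t\alpha_t^2\mathbf 1_{S_t}(i).$$
The corresponding conditional law of $x^\circ$ has mean $u'$ and variances $s_i^2+\mathbf 1_U(i)$. Since $v$ is supported in $U$, the relative entropy of these two Gaussians is at most
$$\sum_i\frac{a_i^2}{s_i^2}+\|v\|_2^2+\frac{\#U}2\log(1+N^2).$$
By Cauchy–Schwarz, $a_i^2\le s_i^2\sum_ta_{t,i}^2/\alpha_t^2$. Likewise $\|v\|_2^2\le\sum_t\|v_t\|_2^2/\alpha_t^2$, because $\sum\alpha_t^2\le1$. Using (6.7) and (6.6), we obtain
$$\mathcal D\le1+\kappa\big(2+\log N+\tfrac12\log(1+N^2)\big)\le1+3\kappa\Lambda\le1+0.15H.$$

Finally, data processing applied to the event $F$ gives
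$$\mathbb P(x'\in F)\log\frac1{\mathbb P(x^\circ\in F)}\le\mathcal D+\log2.\tag{6.10}$$
By (6.2) and (6.9), $0.3(H-\log2)\le1+0.15H+\log2$. This contradicts $H>14$. $\square$

We can now prove the main result.

**Theorem 6.4** *For every symmetric norm $X$ on $\mathbb R^N$, every $1\le k\le N$, every $0\le\delta\le1/10$ and every $C_0\ge4$,*
$$\frac{c\,\min\{m,G\}}{C_0^2\log^2(eN)}\le n(X,k,\delta)\le C\min\{m,G\}\log^3(eN),$$
*where $m$ and $G$ are given by (1.2).*

**Proof:** If $\delta=0$, the term $L=N$ and the inequality $b_N^2\ge\varphi(N)^2/N$ show that $G\ge m$. The result then follows from Theorem 4.2.

Let $\delta>0$. Theorems 4.2 and 5.2 give the upper bound. For the lower bound, choose $L$ attaining $G$ and put
$$G_1:=\frac{L\varphi(k)^2}{\varphi(L)^2},\qquad G_2:=\min\Big\{L,\frac{H_LLb_k^2}{\varphi(L)^2}\Big\}.$$
Then $\min\{m,G\}\le G_1+\min\{m,G_2\}$. Lemma 6.1 gives $G_1\le CC_0^2\Lambda n$. If $H>14$, Lemma 6.3 gives $\min\{m,G_2\}\le CC_0^2\Lambda^2n$. If $H\le14$, then $G_2\le14G_1$, because $b_k\le\varphi(k)$. $\square$

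**Remark 6.5** Both terms in the minimum matter. Take $k=1$ and the Ky Fan norm $\|x\|_{R,1}$ with $R\le\sqrt N$. Then $m=N/R$ and $G\asymp\min\{N,NH/R^2\}$, so the answer is $N\min\{H,R\}/R^2$ up to logarithms. For $R=\sqrt N$ it grows from polylogarithmic size to about $\sqrt N$ as $\delta$ decreases to $e^{-\sqrt N}$. It then stays at that level, although $G$ continues to grow up to $N$.

## 7 The case $X=\ell_p$

Put $r:=\min\{N,k+H\}$. For $1\le p\le2$ we have $\varphi(j)=j^{1/p}$ and $b_j=j^{1/p-1/2}$, and the maximum in (1.2) is attained, up to a constant, at $L=\lfloor r\rfloor$. For $p\ge2$ we have $b_j=1$, and the maximum is attained at $L=N$. Hence
$$\min\{m,G\}\asymp\begin{cases}k(r/k)^{2-2/p},&1\le p\le2,\\ \min\{N,\ N^{1-2/p}(k^{2/p}+H)\},&2\le p\le\infty.\end{cases}$$
For $1<p<2$, most of the logarithms in Theorem 6.4 can be removed.

**Theorem 7.1** *Let $1<p<2$ and $0\le\delta\le1/10$. With constants depending only on $p$ and $C_0$,*
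$$c\,k(r/k)^{2-2/p}\le n(\ell_p,k,\delta)\le C\,k(r/k)^{2-2/p}\log(eN).$$
*If $r=N$, the logarithm can be omitted. In particular,*
$$n(\ell_p,k,0)\asymp k(N/k)^{2-2/p}.$$

**Proof:** Write $m_L:=k(L/k)^{2-2/p}=Lb_k^2/b_L^2$, so that $m=m_N$.

For $\delta=0$, the lower bound is Lemma 3.1, and the upper bound is a direct consequence of the classical estimate (2.3). Indeed, put $\mu:=128m/N$. If $\mu>1$, use the identity. Otherwise apply Lemma 2.1 with $d=N$. The resulting subspace has codimension at most $Cp'm$, and on it
$$\|\eta_T\|_p\le\sqrt2\,b_k\|\eta\|_2\le\sqrt{2/\mu}\,(b_k/b_N)\|\eta\|_p=\tfrac18\|\eta\|_p,\qquad\#T\le2k.$$
Lemma 3.2 applies. The same pair gives the upper bound whenever $r=N$.

Now let $\delta>0$ and take $s=2k$ in Theorem 5.2. The terms $\sqrt{H_L}\,L^{1/2-1/p}$ increase geometrically for $L\le H$ and decrease geometrically afterwards. Hence $\Theta_s^2\le Ck(r/k)^{2-2/p}$, which proves the upper bound.

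For the lower bound, let $g$ be standard Gaussian in $\mathbb R^L$ and $z:=L^{-1/p}g$. Then $\mathbb E\|z\|_p\le1$, so the proof of Lemma 6.1 works with $A:=65(1+C_0)$. Taking $L=k$ gives $n\ge ck$. This suffices when $H\le\max\{k,14\}$.

Otherwise put $L:=\min\{N,\lfloor H\rfloor\}$, so that $L\ge\max\{k,r/3\}$. Suppose that $n\le m_L/(10A^2)$, and work in the first $L$ coordinates. Let $u$ be a random signed permutation of $Ak^{-1/p}(e_1+\dots+e_k)$, independent of $z$. Put $x:=u+z$ and $x^\circ:=z$, and fix a pair satisfying (6.2). With $Q$ as in Lemma 6.1, set $x':=Qu+z$.

Then $\Phi x'=\Phi x$ and $\mathbb E\|Qu\|_2^2\le nA^2/(Lb_k^2)$. It follows that
$$\mathbb E\|Qu\|_p\le A\sqrt{n/m_L}\le1,\qquad\mathcal D\le\tfrac12L^{2/p}\,\mathbb E\|Qu\|_2^2\le L/20\le H/20,$$
where $\mathcal D$ is again the relative entropy of $x'$ with respect to $x^\circ$. Success on both $x$ and $x'$ forces $A\le(1+C_0)(2\|z\|_p+\|Qu\|_p)$, an event of probability at most $3/65$. Thus (6.9) holds, and (6.10) gives $0.3(H-\log2)\le H/20+\log2$. This contradicts $H>14$. Hence $n>m_L/(10A^2)\ge c\,k(r/k)^{2-2/p}$. $\square$

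For $\delta=0$, this removes the logarithm from the measurement bound that follows Theorem 7.2 of [6], and proves the lower bound suggested in Remark 7.4 there.
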